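# TRANSSHIPMENT UNDER EQUAL FIXED CHARGES WITH A LIMIT ON THE NUMBER OF LEGS

Claude

*Autonomous unpublished manuscript*

### SUMMARY

Each of $n$ cities ships one unit of cargo to every other, and a budget for equal fixed charges allows $n-1+p$ one-way lanes to be opened. We ask which strongly connected network delivers the most cargo in at most $t$ legs. Let $p_0\le p\le n-1$, where $p_0$ is an absolute constant, and put $k=\lfloor (n-1)/p\rfloor$. It is shown that one network, made of $p$ nearly equal circuits through a hub, is best for every $t$ at once, with the possible exception of $t=2k+1$. There is no exception when $n-1\equiv 0$ or $1 \pmod p$. In the same range of $p$, this network minimizes every shipping cost that is non-decreasing and concave in the number of legs.

## STATEMENT OF PROBLEM

Hirsch and Dantzig [Ref. 1] showed that a non-degenerate fixed charge problem with equal non-negative charges can be solved by linear programming. They found no simple counterpart when a charge is shared by several variables. Their example was transshipment, where the charge for a lane between two cities is paid once, whatever the final destinations of the cargo on it.

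We take that example with uniform data. One unit is to go from each of $n$ cities to each other city. Carrying a unit over a lane costs 1, and opening a lane costs $\beta$. The open lanes must form a strongly connected digraph $D$, without loops or parallel lanes, which we call a *network*. If $d(u,v)$ is the least number of legs from $u$ to $v$, the least cost of operating $D$ is

$$\beta\cdot(\text{number of lanes})+\sum_{u\ne v}d(u,v).\tag{1}$$

Since the charges are equal, a budget for them simply fixes the number of lanes. Write this number as $n-1+p$, and put

$$n-1=pk+r,\qquad 0\le r<p .\tag{2}$$

The sum in (1) records only the average number of legs. A shipper may instead limit how often a consignment is reloaded. Let $F_D(t)$ be the number of ordered pairs with $d(u,v)>t$. Our problem is to minimize $F_D(t)$ for given $n$ and $p$, and to decide whether different limits $t$ call for different networks.

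A *flower* consists of a hub and $p$ *petals*, a petal of size $s$ being a directed circuit through the hub and $s$ other cities. Petals meet only at the hub. For bookkeeping we allow petals of size 0, which have no lanes. The flower is *balanced* if all sizes are $k$ or $k+1$, and we then write $\Psi(t)$ for $F_D(t)$.

Put $T(z)=z(z+1)/2$ for $z\ge0$ and $T(z)=0$ otherwise. In a petal of size $s$ the distances to the hub are $1,\dots,s$, and so are the distances from it. Hence $\Psi(t)=0$ for $t\ge 2k+2$. For $k+1\le t\le 2k+1$ and $w=2k+1-t$, summing over pairs of petals gives

$$\Psi(t)=\sum_{i\ne j}T(s_i+s_j-t)=p(p-1)T(w-1)+2r(p-1)w+r(r-1).\tag{3}$$

Flowers are old candidates for economical networks. Bratton [Ref. 2] proposed them as networks of least diameter. Goldberg [Ref. 3] proved that the diameter is at least $2(n-1)/p$ when $p\ge2$ (see also Ref. 4). In our notation, his theorem says that $F_D(t)\ge1$ for $t<2(n-1)/p$. For $p\ge n-1$ the least total distance is classical [Ref. 5]. For smaller $p$, Zamora-López and Brasselet [Ref. 6] state that flowers have the least mean distance; we know of no published proof. Flowers also occur as equilibria of a network formation game [Ref. 7].

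Theorem 2 below gives the exact minimum of $F_D(t)$ whenever $p_0\le p\le n-1$ and $t\ne 2k+1$.

## SOLUTION IN TWO SPECIAL CASES

Write $d^+$ and $d^-$ for out-degree and in-degree, and $z_+=\max(z,0)$. In a network,

$$\sum_y (d^+(y)-1)=\sum_y (d^-(y)-1)=p-1.\tag{4}$$

In any digraph, induction on $j$ shows that the number of vertices at distance exactly $j$ from $u$ is at most

$$1+\sum_{y:\ d(u,y)<j}(d^+(y)-1)_+ .\tag{5}$$

In a network this is at most $p$. The same bound holds for distances to $u$.

**Lemma 1:** If $1\le t\le k$, then $F_D(t)\ge\Psi(t)$.

**Proof:** Let $c(j)$ count the pairs at distance $j$. Then $c(1)=n-1+p$ and

$$c(j+1)\le\sum_{(u,y):\ d(u,y)=j}d^+(y)\le c(j)+p(p-1).$$

For $j\le k$, the balanced flower has $n-1+p$ pairs at distance $j$ within petals and $(j-1)p(p-1)$ between petals. It therefore attains all these bounds. ∎

**Lemma 2:** Let $G$ be a flower with petal sizes $s_1,\dots,s_p\ge0$, and put $\Delta=\sum_i(k-s_i)_+$. Then $F_G(t)\ge\Psi(t)$ for all $t\ge1$, and

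$$F_G(t)\ge\Psi(t)+(p-3)\Delta\qquad(k+1\le t\le 2k).\tag{6}$$

**Proof:** Within two petals of sizes $x$ and $y$, hub included, the number of pairs at distance greater than $t$ is

$$(x+1)(x-t)_++(y+1)(y-t)_++2\,[T(x+y-t)-T(x-t)-T(y-t)].$$

This equals $2T(x+y-t)+t[(x-t)_++(y-t)_+]$. If $x\ge y+2$, moving a city from the first petal to the second does not increase it. For each third petal, of size $z$, the move saves

$$2\,\#\{b:\ 1\le b\le z,\ \ y+1+b\le t<x+b\}\tag{7}$$

further pairs. Repeated moves lead to the balanced flower, which proves the first assertion.

For (6), arrange $s_1\ge\dots\ge s_p$. Fill the deficient petals up to size $k$ in this order, always taking from a petal larger than $k$. While petal $i$ is being filled, at least $i-2$ third petals have size at least $k$, and $b=t-k$ is counted in (7) for each. The saving is thus at least $\sum_i2(i-2)(k-s_i)_+$. Both factors are non-decreasing in $i$, so Chebyshev's sum inequality bounds this below by $(p-3)\Delta$. ∎

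## AN ESTIMATE FOR ARBITRARY NETWORKS

**Theorem 1:** There is an absolute constant $C$ with the following property. If $p\ge4$, $k\ge1$, $k+1\le t\le2k+1$ and $w=2k+1-t$, then

$$F_D(t)\ge\Psi(t)-\frac{p^2}{4}-C(w+1)\Big(p+\frac{p^2}{\sqrt k}\Big).\tag{8}$$

If some city of greatest out-degree has in-degree at most $0.7p$, then $0.3\,p^2w$ may be added on the right.

**Proof:** The idea is as follows. A city at the start of a long stretch without choices reaches few cities in $t$ legs. A network can shorten these stretches by having more than $p$ of them. Its branching is then spread over several cities, which take time to reach. A trade-off of this kind underlies Goldberg's bound. We show that the delay pays for the shortening, by repeatedly removing one city from each of the $p$ longest stretches and accounting for the pairs lost. We now give the details.

*Runs.* Call a city of out-degree at least 2 a *junction*, and let there be $q$ junctions. From each lane leaving a junction, continue until a junction is next reached. This gives $p+q-1$ *runs*. Run $e$ goes from $y_e$ to $x_e$.

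Taking the runs in any order, assign to each those of its interior cities not yet assigned. They form an initial segment of its interior, of size $m_e\ge0$, and $\sum m_e=n-q$. Call $e$ *direct* if its segment is its whole interior. Put $\mu_e=0$ if $e$ is direct and $\mu_e=1$ otherwise. Distinct direct runs have distinct last lanes, so at most $d^-(x)$ of them end at $x$.

We shall vary the integers $m_e$, even below zero, while keeping $x_e$, $y_e$, $\mu_e$, the degrees, and $\tau=t-k$ fixed. At each stage write

$$N=q+\sum m_e=p\kappa+r+1,\qquad s=\kappa+\tau .$$

Initially $(N,\kappa,s)=(n,k,t)$. Give run $e$ the length $\ell_e=(m_e)_++1$, and let $\rho$ be the resulting distance between junctions.

Put $o_e(y)=d^+(y)-1$ for junctions $y\ne y_e$, and $o_e(y_e)=d^+(y_e)-2$. These numbers are non-negative and sum to $p-2$. Define

$$Z_e(\theta)=\sum_{y:\ \mu_e+\rho(x_e,y)\ge\theta}o_e(y),$$

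so that $Z_e(\theta)=p-2$ for $\theta\le0$. Finally, put

$$f(e,a)=N-1-\min(s,m_e)-\sum_{\theta=1}^{s-a}\big(p-1-Z_e(\theta)\big),\qquad 
\Phi=\sum_e\sum_{a=1}^{m_e}f(e,a)_+ .$$

Empty sums are zero.

We claim that initially $F_D(t)\ge\Phi$. Let $u$ be the $a$-th city from the end of the segment of $e$. A shortest path from $u$ that uses the first lane of $e$ must end in that segment, before $u$. At most $\min(m_e-a,(t-a)_+)$ cities are reached within $t$ legs in this way.

Now delete that lane. Every junction $y$ is at distance at least $a+\mu_e+\rho(x_e,y)$ from $u$. By (5), at most $p-1-Z_e(j-a)$ cities are at distance $j$ from $u$ in what remains. Adding these bounds for $1\le j\le t$ shows that at least $f(e,a)$ cities $v$ have $d(u,v)>t$. This proves the claim.

*One round.* Let $S$ consist of $p$ runs with largest $m_e$. A round lowers $m_e$ by 1 for each $e\in S$, and hence lowers $\kappa$ and $s$ by 1. The set $S$ is chosen afresh for each round until it first contains a run with $m_e=0$. From that round on it is *frozen*, and all runs outside it have $m_e=0$. We perform a round only when

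$$\kappa\ge8,\qquad \kappa+1\le s\le2\kappa+1 .$$

Let $E$ be the total length of the $q-1$ runs outside $S$, and $\theta_0$ their greatest length (0 if there are none). Then

$$\sum_{e\in S}m_e=N-1-E.\tag{9}$$

Use primes for values after the round. Since $Z'_e\le Z_e$, every surviving term satisfies

$$f(e,a)-f'(e,a)\ge Z_e(s-a)\ge0.\tag{10}$$

Suppose that an integer $L$ satisfies

$$1\le L\le s-1,\qquad (p-1)L\le N-1-\min(s,m_e)\quad\text{for all }e\in S.\tag{11}$$

Then $f(e,a)\ge Z_e(s-a)$ whenever $e\in S$ and $s-a\le L$. For $a<s$ this follows from (11), and for $a\ge s$ from $N-1-s\ge p-2$. By (10), each such surviving term of $\Phi$ falls by at least $Z_e(s-a)$.

The term $a=m_e$ disappears altogether. If $m_e\le s$, then

$$f(e,m_e)=N-1-(p-1)s+(p-2)m_e+\sum_{\theta=1}^{s-m_e}Z_e(\theta).$$

If $m_e>s$, then $f(e,m_e)=N-1-s$, and the terms $s\le a<m_e$ together fall by at least $(p-2)(m_e-s)$. In either case, a run $e\in S$ with $m_e\ge1$ lowers $\Phi$ by at least

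$$A_e=N-1-(p-1)s+(p-2)m_e+\sum_{\theta=1}^{L}Z_e(\theta).$$

Define $A_e$ by the same formula when $m_e\le0$; we shall correct for these runs at the end. By (9),

$$\sum_{e\in S}A_e=(p-1)\big(p(\kappa-\tau)+2r\big)+\Gamma,\qquad
\Gamma=\sum_{e\in S}\sum_{\theta=1}^LZ_e(\theta)-(p-2)E.\tag{12}$$

*Counting distant junctions.* Fix $1\le\theta\le\theta_0$, and call a run *short* if its length is less than $\theta$. No run of $S$ is short. Let $\varepsilon(\theta)$ count the runs outside $S$ that are not short, so that $\sum_\theta\varepsilon(\theta)=E$. Let $z_e(\theta)$ count the junctions $y$ with $o_e(y)\ge1$ that cannot be reached from $x_e$ along short runs. We claim that

$$\sum_{e\in S}z_e(\theta)\ge(p-2)\,\varepsilon(\theta).\tag{13}$$

There are $q-1-\varepsilon$ short runs, so at least $\varepsilon$ junctions are unreachable from $x_e$. Hence $z_e\ge\varepsilon-1$. Equality requires that exactly $\varepsilon$ be unreachable, and that $y_e$ be one of them and have out-degree 2. It suffices to show that equality holds for at most $2\varepsilon$ runs of $S$.

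If there are short runs, equality forces them to form a tree directed away from $x_e$. This determines $x_e$, and hence the $\varepsilon$ unreachable junctions. Each of these starts at most two of the runs in question.

If there are no short runs, then $\varepsilon=q-1$. At most $2\varepsilon$ runs start at junctions of out-degree 2, unless every junction has out-degree 2. In that event $q=p-1$, and $|S|=p\le2p-4=2\varepsilon$. This proves (13).

For $1\le L\le\theta_0+1$, put

$$\gamma_e=\sum_{\theta=1}^LZ_e(\theta)-\sum_{\theta=1}^{L-1}z_e(\theta).$$

There are three lower bounds for $\gamma_e$.

(i) If $e$ is not direct, then $Z_e(1)=p-2$ and $Z_e(\theta+1)\ge z_e(\theta)$. Thus $\gamma_e\ge p-2$.

(ii) Always $Z_e(\theta)\ge z_e(\theta)$ and $z_e(1)\le q-1$, while $Z_e(1)\ge\sum_{y\ne x_e}(d^+(y)-1)-1$. Thus $\gamma_e\ge\sum_{y\ne x_e}(d^+(y)-2)-1$. Both sums run over junctions.

(iii) A junction with $\rho(x_e,y)\le\theta$ is reached either along short runs or by a single run of length exactly $\theta$. So $Z_e(\theta+1)$ is at least $z_e(\theta)$ less the number of runs of length $\theta$ leaving $x_e$. Also $Z_e(1)\ge p-1-d^+(x_e)$. Thus $\gamma_e\ge p-1-2d^+(x_e)$.

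Let $h$ have greatest out-degree, and let $d_2$ be the greatest out-degree of any other junction (0 if there is none). A direct run ending at $h$ has $\gamma_e\ge d_2-3$. Every other run has $\gamma_e\ge\max(d_2,\,p-2d_2)-3$. Hence $\sum_{S}\gamma_e\ge-3p$ always. If $d^-(h)\le0.7p$, then

$$\sum_{e\in S}\gamma_e\ge0.7p\,d_2+0.3p\,(p-2d_2)-3p\ge0.3p^2-3p.\tag{14}$$

*Choice of $L$.* If $\theta_0+1\le\kappa/2$, as is the case whenever $S$ is frozen, take $L=\theta_0+1$. Then (11) holds because $N-1-s\ge(p-2)\kappa-1\ge(p-1)\kappa/2$.

Otherwise $\theta_0-1>\kappa/4$, and $m_e\ge\theta_0-1$ throughout $S$. By (9),

$$N-1\ge p(\theta_0-1)+E,\qquad N-1-m_e\ge(p-1)(\theta_0-1)+E\quad(e\in S).$$

So (11) holds with $L=\theta_0+1$ if $E\ge2p$, and with $L=\theta_0-1$ if $E<2p$. In the last case $\sum_{\theta\ge L}\varepsilon(\theta)\le2E/(\theta_0-1)\le16p/\kappa$. In all cases, (13) gives

$$\Gamma\ge\sum_{e\in S}\gamma_e-16p^2/\kappa.\tag{15}$$

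*Summation.* By (3), the first term of (12), summed over $\tau\le\kappa\le k$, equals $\Psi(t)-r(r-1)$. If $r>p/2$ we include $\kappa=\tau-1$ as well, and the sum becomes $\Psi(t)-(p-r)(p-r-1)$. Either way it is at least $\Psi(t)-p^2/4$, and it has $w$ or $w+1$ terms.

Perform those of these rounds that have $\kappa\ge8$. Omitting the others loses $O(p^2)$, including their share of (14), and happens only if $\tau<10$. The mean of $1/\kappa$ over the rounds performed is at most its mean over $1,\dots,k$, which is at most $2/\sqrt k$. So the terms $3p$ and $16p^2/\kappa$ total $O\big((w+1)(p+p^2/\sqrt k)\big)$.

It remains to subtract the quantities $A_e$ with $m_e\le0$. Suppose $e\in S$ has $m_e=0$ when $\kappa=\kappa_1$, and that $j$ rounds are performed from then on. Then $\kappa_1\le\tau+j+6$, and $L\le2$ in these rounds. Numbering them $i=0,\dots,j-1$, we have

$$A_e\le\kappa_1-(p-1)(\tau+i)+3p .$$

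Since $p\ge4$, the sum over $i$ is at most $j\,[5p-(p-2)\tau-pj/8]$. This is at most $50p$, and is non-positive if $\tau\ge10$.

Thus both corrections are $O(p^2)$ and arise only when $\tau<10$. In that case $w+1=k+2-\tau\ge k/8$, so the last term of (8) absorbs them. Since $\Phi$ stays non-negative, (8) follows, and (14) supplies the additional term. ∎

## OPTIMALITY THEOREM

**Theorem 2:** There is an absolute constant $p_0$ such that, if $p_0\le p\le n-1$, every network $D$ with $n$ cities and $n-1+p$ lanes satisfies

$$F_D(t)\ge\Psi(t)\qquad\text{for all }t\ge1,\ t\ne2k+1,\tag{16}$$

and

$$\sum_{t=1}^{2k+1}\big(F_D(t)-\Psi(t)\big)\ge0.\tag{17}$$

The inequality (17) is strict unless $D$ is a flower. If $r\le1$, then (16) holds for $t=2k+1$ also.

**Proof:** The last assertion is clear, since $\Psi(2k+1)=r(r-1)$. By Lemma 1, we need prove (16) only for $k+1\le t\le2k$.

Choose a small constant $\delta\le0.3$ and a large constant $k_0>50$, both depending only on $C$. Then take $p_0$ large. Call a city a *center* if both of its degrees are at least $0.7p$ when $k\ge k_0$, or at least $(1-\delta)p$ when $k<k_0$.

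*Case 1: there is no center, and $k\ge k_0$.* Let $h$ have greatest out-degree. If $d^-(h)\ge0.7p$, then $h$ has greatest in-degree by (4), and $d^+(h)<0.7p$. So the additional hypothesis of Theorem 1 holds either for $D$ or for its reverse, which has the same $F$. For $1\le w\le k$ we obtain

$$F_D(t)-\Psi(t)\ge0.3p^2w-p^2/4-2Cw\big(p+p^2/\sqrt k\big)\ge0.04\,p^2w.$$

This proves (16). The surplus at $w=k$ exceeds $p^2>\Psi(2k+1)$, so (17) holds strictly.

*Case 2: there is no center, and $k<k_0$.* Here $n=O(p)$, and all estimates are uniform as $p\to\infty$. Let $H$ consist of one arbitrary city and all cities having a degree of at least $p^{1/(4k_0)}$. By (4), $|H|=o(p)$. Only $O(p^{3/2})$ pairs are joined by a path of at most $2k+1$ legs avoiding $H$, and we disregard them.

Put $\alpha(u)=d(u,H)$ and $\omega(v)=d(H,v)$. Every remaining pair with $d(u,v)\le2k+1$ satisfies $\alpha(u)+\omega(v)\le d(u,v)$.

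As in (5), each value of $\alpha$ or $\omega$ is taken at most $p+|H|$ times. So for each $j\le 2k+1$, the number of cities with $\alpha\le j$ exceeds the corresponding number for the balanced flower and its hub by at most $o(p)$. The same is true of $\omega$.

Let $R\subseteq\{0,\dots,2k+1\}^2$ be closed under lowering coordinates. Replacing the two distributions one at a time shows that the number of pairs with $(\alpha,\omega)\in R$ exceeds that for the flower by at most $o(p^2)$. The flower has only $O(p)$ pairs within petals. Taking $R=\{(i,j):i+j\le t\}$, we get

$$F_D(t)\ge\Psi(t)-o(p^2)\qquad(t\le2k+1).\tag{18}$$

Now let $t=a+b$ with $1\le a,b\le k$, and put $X=\sum_{y\notin H}(d^+(y)+d^-(y)-2)$.

Suppose first that $X\ge\delta p/16$. By symmetry we may assume that out-degrees supply at least half of $X$. By (4), at most $p-\delta p/32+o(p)$ cities have $\omega=1$. Hence at most $pb-\delta p/32+o(p)$ have $\omega\le b$. The flower has $p$ cities with $\alpha=a$, so replacing the distribution of $\alpha$ first improves (18) by $\delta p^2/32$.

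Suppose next that $X<\delta p/16$. Take a forest of shortest paths into $H$ and delete $H$. At most $X$ of the resulting trees contain a city whose degrees are not both 1, and together these trees contain at most $2X$ cities with $\alpha=a$. The other cities with $\alpha=a$ have forced paths into $H$, which end in distinct lanes. The same holds in reverse for $\omega=b$.

A pair with $(\alpha,\omega)=(a,b)$ and $d(u,v)\le t$ must use one city of $H$ nearest to both its members. The number of such pairs is therefore at most

$$\sum_{x\in H}d^-(x)d^+(x)+4X(p+|H|)\le(1-\delta/4)p^2+o(p^2).$$

Here we used $d^-d^+\le(d^-+d^+)^2/4$, together with (4) and the bound $d^-+d^+\le(2-\delta)p$, which holds because there is no center. The flower has $p^2$ pairs with $(\alpha,\omega)=(a,b)$. Removing the corner $(a,b)$ from $R$ and counting it separately thus improves (18) by $\delta p^2/4$.

In either event $F_D(t)\ge\Psi(t)+\delta p^2/40$ for $2\le t\le2k$. With (18), this proves (16) and the strict form of (17).

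*Case 3: there is a center $h$.* Each component of $D-h$, directions ignored, forms a network together with $h$. The parameters $p'$ of these networks add up to $p$, and $p'=1$ means that the network is a petal. If all are petals, Lemma 2 applies, so suppose otherwise.

Since a component is connected, at most $p'+1$ lanes join it to $h$. Define its *deficit* as $2p'$ less the number of these lanes. The deficit is at least $p'-1$, and all deficits add up to $2p-d^+(h)-d^-(h)$.

Group the components into *parts* as follows. Those with $p'\ge4$ stand alone, and those with $p'\in\{2,3\}$ are paired. If one is left over, join it to a part already formed or, failing that, to two petals. Call these parts *large*. Each remaining petal is a part by itself.

Let part $D_j$ have parameters $n_j,p_j,k_j$ and total deficit $b_j$. A large part has at most three components, so

$$p_j\ge4,\qquad b_j\ge p_j-3.$$

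Also $\sum b_j\le0.6p$, and $\sum b_j\le2\delta p$ if $k<k_0$.

Let $G$ be the flower obtained by replacing each part with the balanced flower having the same $n_j$ and $p_j$. Let $\Psi_j$ refer to that replacement, and let $N_j(a)$ count its petals of size at least $a$. Define $\Delta$ for $G$ as in Lemma 2.

We first compare pairs lying in different parts, whose paths all pass through $h$. By (5), each ball about $h$ in $D_j$, inward or outward, is no larger than in its replacement. So for every $t$, the network $D$ has at least as many of these pairs at distance greater than $t$ as $G$ has.

More is true. Write $b_j=b_j^++b_j^-$, where $b_j^\pm$ is $p_j$ less the corresponding degree of $h$ in $D_j$. At radii $1,\dots,k_j$, the outward ball is smaller than in the replacement by at least $b_j^+$, and the inward ball by at least $b_j^-$. For $k+1\le t\le2k$, put

$$I_j=\{a:\ 1\le a\le k,\ t-a\le k_j\},\qquad \nu_j(t)=|I_j| .$$

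Consider pairs from part $i$ to part $j$. Replacing part $i$ first and part $j$ second saves at least $b_j^+\sum_{a\in I_j}N_i(a)$ of them. Replacing in the other order shows that the saving is at least $b_i^-\sum_{a\in I_i}N_j(a)$. Average these bounds and sum over $i\ne j$. The total saving is at least

$$\tfrac12\sum_jb_j\big[(p-p_j)\nu_j(t)-\Delta\big].\tag{19}$$

Within part $j$, replacement may lose $\eta_j(t)=(\Psi_j(t)-F_{D_j}(t))_+$ pairs. Let $k+1\le t\le2k+1$. By Lemma 1, $\eta_j(t)=0$ unless the part is large and $k_j<t\le2k_j+1$. In that event $k_j\ge k/2$, and Theorem 1 applies with $w_j=2k_j+1-t$.

If $t\le2k$, then $\nu_j(t)=(w+w_j)/2\ge1$, so $w_j+1\le2\nu_j(t)$. If $t=2k+1$, then $w_j+1=2(k_j-k)+1\le3\nu_j(2k)$. Thus

$$\eta_j(t)\le\xi_j\,p_j\,\nu_j\big(\min(t,2k)\big),\qquad \xi_j=\frac{p_j}4+3C+\frac{3Cp_j}{\sqrt{k_j}}.\tag{20}$$

Put $\xi_j=0$ for large parts with $k_j<k/2$, so that (20) holds for all large parts. By the choice of constants, $\xi_j\le p_j/4+p/1000$ if $k\ge k_0$. If $k<k_0$, then $p_j\le2\delta p+3$, and so $\xi_j\le p/1000$.

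Since $p_j\le0.61p$, every large part satisfies

$$\frac{b_j}{2p_j}(p-p_j)-\xi_j\ge\frac p{50}.$$

To see this, use $b_j/p_j\ge0.97$ when $p_j\ge100$, and $b_j/p_j\ge1/4$ otherwise. Combining (6), (19) and (20), we obtain

$$F_D(t)-\Psi(t)\ge(0.7p-3)\Delta+\frac p{50}\sum_{j\text{ large}}p_j\nu_j(t)\qquad(k+1\le t\le2k).\tag{21}$$

This proves (16).

At $t=2k+1$, Lemma 2 and (20) bound the shortfall by $\sum_j\xi_jp_j\nu_j(2k)$. In each of the $k$ inequalities (21) we have $\nu_j(t)\ge\nu_j(2k)$, and $\xi_j<kp/50$ in both ranges of $k$. This proves (17).

The inequality is strict because there is a large part. If it has $k_j\ge1$, then $\nu_j(k+1)\ge1$. If it has $k_j=0$, then $G$ has an empty petal and $\Delta>0$. ∎

## MORE GENERAL SHIPPING COSTS

Suppose that a journey of $j$ legs costs $g(j)$, where $g$ is non-decreasing.

**Theorem 3:** Let $p_0\le p\le n-1$. If $r\le1$, or if $g$ is concave, the balanced flower minimizes $\sum_{u\ne v}g(d(u,v))$ among networks with $n$ cities and $n-1+p$ lanes. If $g$ is concave and strictly increasing, it is the only minimizer, apart from the naming of the cities.

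**Proof:** The cost of $D$ exceeds that of the balanced flower by

$$\sum_{t\ge1}\big(g(t+1)-g(t)\big)\big(F_D(t)-\Psi(t)\big).$$

By Theorem 2, only the term $t=2k+1$ can be negative, and only if $r\ge2$. If $g$ is concave, the earlier increments of $g$ are at least as large as that one, so (17) makes the sum non-negative.

If $g$ is also strictly increasing, the sum is positive unless $D$ is a flower. It is positive for an unbalanced flower too, since a balancing move makes (7) positive at $t=y+2$. ∎

The choice $g(j)=j$ proves the statement on mean distance in Ref. 6 for all $p_0\le p\le n-1$. The choice $g(j)=-1/j$ shows that, in the same range, the balanced flower has the greatest mean reciprocal distance among strongly connected networks.

## RELATION TO THE ORIGINAL FIXED CHARGE PROBLEM

We return to (1), where the number of lanes is free. Every pair not joined by a lane needs at least two legs, so the cost is at least

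$$2n(n-1)+(\beta-1)\cdot(\text{number of lanes}),$$

with equality when the diameter is at most 2. For $\beta\le1$ it is therefore optimal to open every lane. For $\beta>1$, every network with $p>n-1$ costs more than the balanced flower with $p=n-1$, which is a star.

By (5), the $j$-th nearest city to any given city is at distance at least $j/p$. So a network with $p<p_0$ has total distance at least $n^2(n-1)/(2p_0)$. The balanced flower with $8p_0$ petals has total distance at most $n^2(n-1)/(4p_0)+2n^2$, and has fewer than $8p_0$ additional lanes. It is cheaper if $n$ is large and $\beta\le n^3/(40p_0^2)$.

Theorem 3 now shows that, **for all sufficiently large $n$ and $1<\beta\le n^3/(40p_0^2)$, every minimizer of (1) is a balanced flower.** Its number of petals is found by minimizing

$$\beta(n-1+p)+(p-r)\,\varphi(k)+r\,\varphi(k+1),\qquad \varphi(s)=\tfrac12s(s+1)(2n-s-1),$$

over the single integer $p$, with $k$ and $r$ given by (2). Here $\varphi(s)$ is the total traffic on the lanes of a petal of size $s$.

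We have not estimated $p_0$, and Case 2 makes it very large. Our argument does not give the exact minimum of $F_D(t)$ for $p<p_0$ beyond the range of Lemma 1. Nor does it decide the limit $t=2k+1$ when $r\ge2$, where the balanced flower leaves $r(r-1)$ consignments late.
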